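# Fourier Approximation under Non-uniform Distributions: Optimal Sample Sizes in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least square approximation of a Boolean function by $K$ given Fourier characters, under an unknown distribution whose Fourier coefficient matrix has no eigenvalue below $\mu$. We give an algorithm that reaches excess error $\epsilon$ with probability $1-\delta$ from $O(K\mu^{-1}\epsilon^{-1}\ln\delta^{-1})$ examples, of which only $O((K+\ln\delta^{-1})\epsilon^{-1})$ are labeled. For the characters of degree at most $d$ in $n$ variables, it uses $\tilde O(\mathrm{poly}(n)K^{1.626}\mu^{-1}\epsilon^{-1})$ arithmetic operations, although the matrix itself has $K^2$ entries. We prove that both numbers of examples are optimal for every fixed $d$.

## 1 Introduction

Many positive results in Valiant's PAC model [1] rest on the Low Degree Algorithm of Linial, Mansour and Nisan [2]. Under the uniform distribution the Fourier characters are orthonormal, so their coefficients can be estimated one by one. Under other distributions the learner has to solve a linear system whose matrix is unknown.

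Let $f:\{-1,+1\}^n\to\{-1,+1\}$ be an unknown target, $D$ an unknown distribution, and $\mathcal P$ the span of $K$ given characters. The learner receives independent instances $x\sim D$, some of them with the label $f(x)$. With probability at least $1-\delta$, it must output the coefficients of some $\tilde g\in\mathcal P$ with

$$\mathrm E_D(f-\tilde g)^2\le\min_{g\in\mathcal P}\mathrm E_D(f-g)^2+\epsilon. \tag{1}$$

When the minimum is small, $\mathrm{sign}(\tilde g)$ is a good PAC hypothesis. Let $Q$ be the Gram matrix of the characters under $D$, and suppose that its eigenvalues are at least $\mu$. Yamaguchi [3, Theorem 3.3] achieves (1) in polynomial time from $O(K^6\mu^{-4}\epsilon^{-1}\ln(K/\delta))$ examples, of which $O(K^3\mu^{-2}\epsilon^{-1}\ln(K/\delta))$ are labeled.

General results on regression give better bounds.

- **Examples.** The analysis of Hsu, Kakade and Zhang [4] gives $O(K\mu^{-1}(\ln K+\epsilon^{-1}\ln\delta^{-1}))$ examples, all labeled. Stochastic gradient methods avoid the $\ln K$ for bounds in expectation [5].
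- **Labels.** If $Q$ is known, $O((K+\ln\delta^{-1})/\epsilon)$ labels suffice, as shown by Mourtada, Vaškevičius and Zhivotovskiy [6, Section 5.1]. They also treat arbitrary distributions, but with hypotheses outside $\mathcal P$. For real covariates, Shamir [7] showed that one must then leave the linear class.
- **Time.** These methods process at least $K$ vectors of length $K$. The solvers of Dereziński and Sidford [8], which are nearly optimal for dense systems, also take at least $K^2$ time. Fahrbach, Fu and Ghadiri [9] obtain subquadratic time when the design matrix is a Kronecker product, which corresponds to a known product distribution.

We improve all three resources with one algorithm (Theorem 3.5). It uses $O(K\mu^{-1}\epsilon^{-1}\ln\delta^{-1})$ examples and $O((K+\ln\delta^{-1})/\epsilon)$ labels, without knowing $Q$. For low degree characters, the exponent of $K$ in the running time drops from $2$ to $1.626$. To our knowledge, no subquadratic bound was previously available under the eigenvalue condition alone.

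The gain in time is polynomial. The gain in the total number of examples over [4] is only logarithmic, and our main contribution there is a matching lower bound (Theorem 3.7). That bound holds even if $f$ is known and every point has probability at least $\mu2^{-n}$. It also answers the closing question of [3] for outputs in $\mathcal P$: no algorithm, regularized or not, works under all distributions with polynomially many examples.

Several ingredients are borrowed. Evaluating a polynomial at many points by rectangular matrix multiplication follows Nüsken and Ziegler [10]. Our solver is a regularized preconditioning chain as in [8]. We build it from uniform subsamples (compare [11]), because sketches would destroy the product form of the rows. Lemma 3.2 adapts an exchangeability argument of Mourtada and Rosasco [12]. The treatment of labels adapts the mean estimators of [13, 14, 15] to a norm that is itself estimated. Geometrically growing batches appear in [16], and selection by median distance in [17].

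As in [3], we do not ask whether $\mathcal P$ contains a good approximation of $f$. Time means the number of operations on real numbers.

Section 2 collects notation and standard facts. Section 3 contains the algorithm, its analysis and the lower bounds.

## 2 Preliminaries

Let $U$ be the uniform distribution on $\{-1,+1\}^n$, and let $\|g\|_D^2=\mathrm E_D[g^2]$. For a positive semidefinite matrix $A$, put $\|v\|_A^2=v^{\mathrm T}Av$. Unsubscripted norms are Euclidean or spectral. We write $B\approx_\zeta A$ if $(1-\zeta)A\preceq B\preceq(1+\zeta)A$. We use freely that inversion of positive definite matrices is order reversing and convex for $\preceq$.

**Definition 2.1.** For $S\subseteq[n]$ let $\chi_S(x)=\prod_{i\in S}x_i$. Given a family $\mathcal S$ of $K$ sets, put $\phi(x)=(\chi_S(x))_{S\in\mathcal S}$, so that $\|\phi(x)\|^2=K$. The family of all sets of size at most $d$ is denoted by $\mathcal S_d$.

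Let $\omega_2\ge3$ be the exponent of matrix multiplication with dimensions $(s,s,s^2)$. It does not depend on the order of the dimensions. Fix a constant $\theta$ with $\omega_2/2-1<\theta\le1$; in particular $\theta>1/2$. Since $\omega_2\le3.250035$ [18], we may take $\theta=0.626$. Smaller bounds on $\omega_2$, such as the recent one in [19], lower our exponent accordingly.

**Definition 2.2.** The family $\mathcal S$ has *evaluation cost* $W\ge n+K^\theta$ if the following holds. Given $r\ge1$ points, let $\Phi$ be the $r\times K$ matrix with rows $\phi(x)^{\mathrm T}$. Then $\Phi$ and $\Phi^{\mathrm T}$ can be applied to a vector in time $O(W(r+K^{1-\theta}r^\theta))$.

Every family has evaluation cost $O(nK)$.

**Fact 2.3** (matrix Chernoff bound [20]). Let $Y$ be a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $R$, with $\mathrm EY=I$. Then $Y\approx_{1/2}I$ except with probability $2p\,e^{-1/(12R)}$.

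**Fact 2.4** (Chebyshev iteration). For $0<a<b$ and $0<\zeta\le1/2$ there is an explicit polynomial $p$ of degree $O(\sqrt{b/a}\,\ln\zeta^{-1})$ with $|1-sp(s)|\le\zeta$ on $[a,b]$. Hence, if $B\succ0$ and $aB^{-1}\preceq Z\preceq bB^{-1}$, then $p(ZB)Z\approx_\zeta B^{-1}$.

**Fact 2.5** (Bretagnolle–Huber and Fano inequalities; see [21]).

(a) The two error probabilities of any test between laws $P$ and $P'$ sum to at least $\frac12e^{-\mathrm{KL}(P\|P')}$.

(b) Suppose that every fixed guess about a random variable $v$ succeeds with probability at most $e^{-s}$. Then a guess based on an observation $O$ succeeds with probability at most $(I(v;O)+\ln2)/s$, where $I(v;O)$ is the mutual information.

## 3 Subsampled Fourier Approximation Algorithm (SFAA)

Put $Q=\mathrm E_D[\phi\phi^{\mathrm T}]$ and $\alpha=\mathrm E_D[f\phi]$. We assume $Q\succeq\mu I$ for a given $\mu\in(0,1]$, and we set $\Lambda=K/\mu$. Then

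$$Q\preceq KI,\qquad \|\phi(x)\|_{Q^{-1}}^2\le\Lambda\quad\text{for all }x. \tag{2}$$

### 3.1 Least squares and subsampled matrices

The best approximation of $f$ in $\mathcal P$ is $g^*=\phi^{\mathrm T}\beta^*$, where $\beta^*=Q^{-1}\alpha$. It is an orthogonal projection of $f$, so $\|\beta^*\|_Q\le1$ and

$$\|f-\phi^{\mathrm T}\beta\|_D^2-\|f-g^*\|_D^2=\|\beta-\beta^*\|_Q^2. \tag{3}$$

Write $G_r=\sum_{i=1}^r\phi(x^{(i)})\phi(x^{(i)})^{\mathrm T}$ for $r$ independent instances.

**Lemma 3.1.**

(a) For $\nu\ge K$, we have $\nu I+G_r\approx_{1/2}\nu I+rQ$ except with probability $2Ke^{-\nu/(12K)}$.

(b) Let $V\subseteq\mathbf R^K$ be a fixed subspace of dimension $p$. Except with probability $2pe^{-r/(12\Lambda)}$, every $v\in V$ satisfies $\frac12\|v\|_Q^2\le v^{\mathrm T}G_rv/r\le\frac32\|v\|_Q^2$.

*Proof.* For (a), split $\nu I$ into deterministic summands of norm at most $K$, conjugate by $(\nu I+rQ)^{-1/2}$, and apply Fact 2.3 with $R=K/\nu$. For (b), project the vectors $Q^{-1/2}\phi(x^{(i)})/\sqrt r$ onto $Q^{1/2}V$ and apply Fact 2.3 to their outer products, with $R=\Lambda/r$. □

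In general, $O(\Lambda)$ instances do not approximate $Q$ in all directions at once. They do give an approximate inverse in mean square.

**Lemma 3.2.** Let $m=\lceil512\Lambda\rceil$, $A=32KI+G_m$ and $X=mQ^{1/2}A^{-1}Q^{1/2}$. Then $\mathrm EX\preceq2I$ and $\mathrm E(I-X)^2\preceq I/8$.

*Proof.* Let $\phi$ come from one more instance, and put $A_+=A+\phi\phi^{\mathrm T}$. The Sherman–Morrison formula gives $A^{-1}\phi=(1+\phi^{\mathrm T}A^{-1}\phi)A_+^{-1}\phi$, and the scalar factor is at most $\gamma:=33/32$. By exchangeability of the $m+1$ instances,

$$\mathrm E[A^{-1}QA^{-1}]\preceq\gamma^2\,\mathrm E[A_+^{-1}\phi\phi^{\mathrm T}A_+^{-1}]=\frac{\gamma^2}{m+1}\mathrm E[A_+^{-1}G_{m+1}A_+^{-1}]\preceq\frac{\gamma^2}{m}\mathrm E[A^{-1}].$$

Thus $(\mathrm EX)^2\preceq\mathrm EX^2\preceq\gamma^2\mathrm EX$, which implies $\mathrm EX\preceq\gamma^2I$. By convexity of the inverse,

$$\mathrm EX\succeq(\mathrm E[X^{-1}])^{-1}=\left(I+\tfrac{32K}{m}Q^{-1}\right)^{-1}\succeq\tfrac{16}{17}I.$$

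Therefore $\mathrm E(I-X)^2\preceq I-(2-\gamma^2)\mathrm EX\preceq\frac{129}{1088}I\preceq I/8$. □

### 3.2 Algorithm

The algorithm never forms a $K\times K$ matrix. It only applies $G_r=\Phi^{\mathrm T}\Phi$ to vectors, which is fast for low degree characters.

**Lemma 3.3.** For $1\le d\le n$, the family $\mathcal S_d$ has evaluation cost $O(n^2d^3K^\theta)$. For fixed even $d$, it has evaluation cost $O(K^\theta)$.

*Proof.* Call a pair $(\mathcal A,\mathcal B)$ of subfamilies of $\mathcal S_d$, each of size at most $N$, a *block*. It *covers* the disjoint unions $A\cup B$ with $A\in\mathcal A$ and $B\in\mathcal B$. Suppose that $t$ blocks cover $\mathcal S_d$, and assign each set to one block and one pair $(A,B)$.

For a block, let $Y$ and $Y'$ be the $r\times N$ matrices of the values $\chi_A(x)$ and $\chi_B(x)$, padded with zeros. They take time $O(drN)$ to build. The block contributes to $\Phi\beta$ the row-wise inner products of $YC$ and $Y'$, where $C$ is the $N\times N$ matrix of its assigned coefficients. Its entries of $\Phi^{\mathrm T}w$ are entries of $Y^{\mathrm T}\mathrm{diag}(w)Y'$. Each task therefore needs one matrix product with dimensions $(r,N,N)$ in some order.

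If $r\le N^2$, put $s=\lceil\sqrt r\rceil$ and split this product into $\lceil N/s\rceil^2$ products with dimensions $(s^2,s,s)$. Each costs $O(s^{2+2\theta})$, for a total of $O(N^2r^\theta)$. If $r>N^2$, handle $N^2$ points at a time, for a total of $O(rN^{2\theta})$. So when $N=O(\sqrt K)$, the evaluation cost is $O(n+tdK^\theta)$.

For fixed even $d$, the single block $(\mathcal S_{d/2},\mathcal S_{d/2})$ suffices.

For general $d$, take $S\in\mathcal S_d$ and put $u_i=\binom{i}{|S\cap[i]|}$. Then $u_0=1$ and $u_i\le nu_{i-1}$. Let $i$ be the first index with $u_i\ge\sqrt K$, or $i=n$ if there is none. Let $\mathcal A$ consist of the subsets of $[i]$ of size $|S\cap[i]|$, and let $\mathcal B$ consist of the subsets of $[n]\setminus[i]$ of size $|S\setminus[i]|$. Then $|\mathcal A|\le n\sqrt K$. Also $|\mathcal B|\le\sqrt K$, because $|\mathcal A||\mathcal B|\le K$, and $|\mathcal B|=1$ when $i=n$.

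Split $\mathcal A$ into at most $n$ parts of size at most $N=\lceil\sqrt K\rceil$. Only $O(nd^2)$ pairs $(\mathcal A,\mathcal B)$ arise, so $t=O(n^2d^2)$. The assignment is computed once, by listing and sorting the unions, at a cost below the time bound of Theorem 3.5. □

Next we reduce inversion to evaluation. Dividing the sample size by $q$ multiplies the number of iterations by about $q^{1/2}$ and divides the cost of an iteration by $q^\theta$. The recursion is affordable because $\theta>1/2$.

**Lemma 3.4.** Let $r,\lambda\ge K$, let $\zeta,\delta'\in(0,1/2]$, and put $A=\lambda I+G_r$. The $r$ instances determine a symmetric matrix $Z$ such that $Z\approx_\zeta A^{-1}$ with probability at least $1-\delta'$. Given the instances, $Z$ can be applied to a vector in time $O(rW\sqrt{\ln(2r/\delta')}\,\ln\zeta^{-1})$.

*Proof.* Let $\nu=\lambda+12K\ln(2Kr/\delta')$, and let $G_s$ refer to the first $s$ instances. By Lemma 3.1(a), with probability at least $1-\delta'$ we have $\nu I+G_s\approx_{1/2}\nu I+sQ$ for all $0\le s\le r$. Assume this event.

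Let $q\ge2$ be an integer constant, chosen below. Put $r_j=\lfloor r/q^j\rfloor$ and $B_j=\nu I+G_{r_j}$, and let $J$ be the first index with $r_J=0$. Since $r_j\le q(r_{j+1}+1)$ and $Q\preceq\nu I$, we have $\nu I+r_jQ\preceq2q(\nu I+r_{j+1}Q)$. Hence

$$B_{j+1}\preceq B_j\preceq6qB_{j+1}.$$

Set $Z_J=I/\nu=B_J^{-1}$. If $Z_{j+1}\approx_{1/2}B_{j+1}^{-1}$, then $\frac12B_j^{-1}\preceq Z_{j+1}\preceq9qB_j^{-1}$. Fact 2.4 then defines $Z_j\approx_{1/2}B_j^{-1}$. Applying $Z_j$ takes at most $C_0\sqrt q$ applications of each of $Z_{j+1}$ and $B_j$, for an absolute constant $C_0$.

For $j<J$, applying $B_j$ costs

$$O\big(W(r_j+K^{1-\theta}r_j^\theta)\big)=O(rWq^{-j\theta}).$$

Since $WK^{1-\theta}\ge K$, this also pays for vector operations and for $Z_J$. Applying $Z_0$ therefore costs

$$O(rW)\sum_{j<J}(C_0\sqrt q)^{j+1}q^{-j\theta}=O(rW),$$

provided that $q$ is chosen with $C_0q^{1/2-\theta}\le1/2$.

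Finally, $A\preceq B_0\preceq(\nu/\lambda)A$ and $\nu/\lambda=O(\ln(2r/\delta'))$. One more use of Fact 2.4 turns $Z_0$ into $Z$. □

We call $Z$ a *$\zeta$-solver* for $A$. The parameters of the algorithm are

$$\tau=\frac{\sqrt\epsilon}{15},\qquad m=\lceil512\Lambda\rceil,\qquad T=\left\lceil\log_2\frac{40}{\tau^2}\right\rceil,\qquad b=\left\lceil\frac{63\cdot136^2\,(K+k)}{k\tau^2}\right\rceil,$$

where $k$ is the least odd integer with $k\ge578\ln(14/\delta)$. Every solver uses $\delta'=\delta/(2(kT+1))$. Let $\Delta$ be the set of probability vectors $w\in\mathbf R^k$ with all $w_j\le17/(16k)$.

**Algorithm: SFAA**

**Input:** $\epsilon,\delta\in(0,1/2]$, $\mu$, $\mathcal S$, and an example oracle. Each batch below is drawn afresh.

**Output:** the coefficient vector $\tilde\beta$ of $\tilde g=\phi^{\mathrm T}\tilde\beta$.

1. For $j\in[k]$, let $a_j$ be the average of $f(x)\phi(x)$ over $b$ labeled examples. No other step uses labels.

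2. Draw $km$ instances. Let $M=kmZ$, where $Z$ is a $\frac12$-solver for $32kKI+G_{km}$.

3. Start from $c=0$ and repeat the following $\lceil\log_2(\sqrt m/\tau)\rceil$ times. Find $w\in\Delta$ that minimizes
$$s(w,c)=\Big\|\sum_jw_jM^{1/2}(a_j-c)(a_j-c)^{\mathrm T}M^{1/2}\Big\|^{1/2}$$
up to an additive error $\tau$, and replace $c$ by $\sum_jw_ja_j$. Call the final vector $\hat\alpha$. (If the matrix $(a_i^{\mathrm T}Ma_j)$ is not positive semidefinite, stop and output $0$.)

4. Make $k$ independent runs of the following iteration, starting from $\beta_0=0$. For $t=0,\dots,T-1$, let $Z_t$ be a $\frac1{10m}$-solver for $32KI+G_m$, let $Q_t$ be the average of $\phi\phi^{\mathrm T}$ over $2^tm$ further instances, and set
$$\beta_{t+1}=\beta_t+mZ_t(\hat\alpha-Q_t\beta_t).$$
Call the results $\beta^{(1)},\dots,\beta^{(k)}$.

5. Let $\bar Q$ be the average of $\phi\phi^{\mathrm T}$ over $km$ instances. Output a vector $\beta^{(i)}$ that minimizes $\mathrm{median}_{j\in[k]}\|\beta^{(i)}-\beta^{(j)}\|_{\bar Q}$.

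**Theorem 3.5.** Suppose that $Q\succeq\mu I$. With probability at least $1-\delta$, SFAA outputs $\tilde g\in\mathcal P$ with $\|f-\tilde g\|_D^2\le\|f-g^*\|_D^2+\epsilon$. It uses

$$L=O\!\left(\frac{K\ln\delta^{-1}}{\mu\epsilon}\right)\ \text{examples, of which}\quad O\!\left(\frac{K+\ln\delta^{-1}}{\epsilon}\right)\ \text{are labeled.}$$

If $\mathcal S$ has evaluation cost $W$, the time is $\tilde O(LW)$, where $\tilde O$ hides a polynomial in $\ln(K/(\mu\epsilon\delta))$. In particular, for $\mathcal S=\mathcal S_d$ the time is

$$\tilde O\big(n^2d^3K^{1.626}\mu^{-1}\epsilon^{-1}\big),$$

and for fixed even $d$ it is $\tilde O(K^{1.626}\mu^{-1}\epsilon^{-1})$.

We first outline the proof. By (3), $\alpha$ has to be estimated in the unknown norm $\|\cdot\|_{Q^{-1}}$. The matrix $M$ need not be close to $Q^{-1}$, but it is small enough for $\alpha$ to be estimated in $\|\cdot\|_M$ (Claims 1–3). It is also large enough on a subspace of dimension at most $k+1$ that contains the error (Claim 4). Claims 5 and 6 show that the last two steps approximately solve $Q\beta=\hat\alpha$.

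For the analysis, replace any solver that violates its guarantee by the exact inverse. Each solver still depends only on its own batch. The modified algorithm differs from SFAA with probability at most $\delta/2$, and the claims refer to it.

**Claim 1.** Except with probability $e^{-k/4}+2e^{-k}$,

$$\mathrm{tr}(MQ)+k\|Q^{1/2}MQ^{1/2}\|\le63(K+k). \tag{4}$$

*Proof.* Let $A=32kKI+G_{km}$ and $H=Q^{-1/2}AQ^{-1/2}/(km)$. Then $Q^{1/2}MQ^{1/2}\preceq\frac32H^{-1}$.

Cutting the batch into $k$ equal parts gives $H=\frac1k\sum_jX_j^{-1}$, with independent $X_j$ as in Lemma 3.2. By Markov's inequality, $\mathrm{tr}X_j\le20K$ with probability at least $9/10$. By Hoeffding's inequality, this holds for more than half of the indices, except with probability $e^{-k/4}$. By convexity, $H^{-1}$ is then at most twice the average of those $X_j$. So $\mathrm{tr}H^{-1}\le40K$.

Apply Lemma 3.1(a) with $\nu=32K(k+\ln K)$. Except with probability $2e^{-k}$,

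$$A\succeq\frac{k}{k+\ln K}(\nu I+G_{km})\succeq\frac{k}{k+\ln K}\cdot\frac{km}{2}\,Q.$$

Hence $k\|H^{-1}\|\le2(k+\ln K)$, and (4) follows. □

**Claim 2.** Fix $M$ satisfying (4). Except with probability $e^{-k/578}$ over Step 1, some $w^*\in\Delta$ has $s(w^*,\alpha)\le\tau$.

*Proof.* The vectors $u_j=M^{1/2}(a_j-\alpha)$ are independent and centered, with covariance $\Sigma\preceq M^{1/2}QM^{1/2}/b$. By (4) and the choice of $b$,

$$\mathrm{tr}\,\Sigma/k+\|\Sigma\|\le\sigma^2,\qquad\sigma:=\tau/136.$$

The symmetrization and contraction inequalities [22], with independent random signs $\varepsilon_j$, give

$$\mathrm E\sup_{\|v\|=1}\sum_j|u_j^{\mathrm T}v|\le k\|\Sigma\|^{1/2}+2\,\mathrm E\Big\|\sum_j\varepsilon_ju_j\Big\|\le3k\sigma.$$

Let $Y$ range over positive semidefinite matrices of trace $1$. A centered Gaussian vector $z$ with covariance $Y$ satisfies $\|u\|_Y=\sqrt{\pi/2}\,\mathrm E|u^{\mathrm T}z|$ and $\mathrm E\|z\|\le1$. Hence $\mathrm E\sup_Y\sum_j\|u_j\|_Y\le4k\sigma$.

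It follows that $F=\sup_Y\sum_j\min\{1,\|u_j\|_Y/\tau\}$ has mean at most $k/34$. Changing one $u_j$ changes $F$ by at most $1$. By McDiarmid's inequality, $F\le k/17$ except with probability $e^{-2k/34^2}=e^{-k/578}$.

On this event, for each $Y$ at least $16k/17$ indices have $\|u_j\|_Y<\tau$. The uniform weights on these indices belong to $\Delta$. So $\max_Y\min_{w\in\Delta}\sum_jw_ju_j^{\mathrm T}Yu_j\le\tau^2$. The expression is bilinear and both sets are compact and convex, so the minimax theorem supplies $w^*$. □

**Claim 3.** If such a $w^*$ exists, then $\|\hat\alpha-\alpha\|_M\le5\tau$.

*Proof.* Consider a round of Step 3 that starts with $\rho=\|c-\alpha\|_M$. By the triangle inequality $s(w^*,c)\le\tau+\rho$, so the chosen $w$ has $s(w,c)\le2\tau+\rho$. Also

$$\sum_j(w_j-w_j^*)_+\le\sum_j\Big(\frac{17}{16k}-w_j^*\Big)=\frac1{16},$$

and the same bound holds for the negative part. Apply the Cauchy–Schwarz inequality to the two parts, using $(w_j-w_j^*)_+\le w_j$ and $(w_j^*-w_j)_+\le w_j^*$. This gives

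$$\Big\|\sum_j(w_j-w_j^*)(a_j-c)\Big\|_M\le\frac{s(w,c)+s(w^*,c)}4\le\frac{3\tau+2\rho}4.$$

Since $\|\sum_jw_j^*a_j-\alpha\|_M\le s(w^*,\alpha)\le\tau$, the new error is at most $\rho/2+2\tau$. The initial error is at most $\sqrt m$, because $M\preceq(m/K)I$ and $\|\alpha\|^2\le K$. The final error is therefore at most $\tau+4\tau$. □

**Claim 4.** Except with probability $e^{-k}$, we have $\|\hat\alpha-\alpha\|_{Q^{-1}}\le2\|\hat\alpha-\alpha\|_M$.

*Proof.* This time condition on Step 1. The space $V=Q^{-1}\mathrm{span}(\alpha,a_1,\dots,a_k)$ is then fixed. Let $\bar A=(32kKI+G_{km})/(km)$ be formed from the batch of Step 2. By Lemma 3.1(b) and $32K/m\le\mu/16$, we have $\|v\|_{\bar A}^2\le2\|v\|_Q^2$ for all $v\in V$, except with probability $2(k+1)e^{-42k}\le e^{-k}$.

Put $u=\hat\alpha-\alpha$ and $v=Q^{-1}u$. Then $v\in V$, whatever weights Step 3 chooses. Since $\bar A^{-1}\preceq2M$,

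$$\|u\|_{Q^{-1}}^2=u^{\mathrm T}v\le\|u\|_{\bar A^{-1}}\|v\|_{\bar A}\le2\|u\|_M\|u\|_{Q^{-1}}.\qquad\square$$

On the events of Claims 1–4, the vector $\hat\beta=Q^{-1}\hat\alpha$ satisfies

$$\|\hat\beta-\beta^*\|_Q\le10\tau,\qquad\|\hat\beta\|_Q\le2. \tag{5}$$

Fix an outcome of Steps 1–3 for which (5) holds.

**Claim 5.** Each run of Step 4 has $\|\beta_T-\hat\beta\|_Q\le\tau$ with probability at least $9/10$.

*Proof.* Put $e_t=Q^{1/2}(\beta_t-\hat\beta)$, $\tilde X_t=mQ^{1/2}Z_tQ^{1/2}$ and $\xi_t=Q^{-1/2}(Q-Q_t)\beta_t$. Then

$$e_{t+1}=(I-\tilde X_t)e_t+\tilde X_t\xi_t.$$

The matrix $X$ of Lemma 3.2 for the same batch has norm at most $m$, so $\|\tilde X_t-X\|\le1/10$. Since $8^{-1/2}+1/10<1/2$, every fixed $v$ satisfies

$$\mathrm E\|(I-\tilde X_t)v\|^2\le\tfrac14\|v\|^2,\qquad\mathrm E\|\tilde X_tv\|^2\le\tfrac94\|v\|^2.$$

Given $\beta_t$, the vector $\xi_t$ is centered and independent of $\tilde X_t$. By (2) and (5),

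$$\mathrm E\big[\|\xi_t\|^2\mid\beta_t\big]\le\frac{\Lambda\|\beta_t\|_Q^2}{2^tm}\le\frac{8+2\|e_t\|^2}{512\cdot2^t}.$$

Consequently

$$\mathrm E\|e_{t+1}\|^2\le\frac14\mathrm E\|e_t\|^2+\frac94\cdot\frac{8+2\,\mathrm E\|e_t\|^2}{512\cdot2^t}.$$

Induction gives $\mathrm E\|e_t\|^2\le4\cdot2^{-t}$. Thus $\mathrm E\|e_T\|^2\le\tau^2/10$, and Markov's inequality finishes the proof. □

**Claim 6.** Except with probability $e^{-k/4}+e^{-k}$, we have $\|\tilde\beta-\hat\beta\|_Q\le5\tau$.

*Proof.* Call a run *good* if it ends within $Q$-distance $\tau$ of $\hat\beta$. More than half of the runs are good, except with probability $e^{-k/4}$. The conclusion of Lemma 3.1(b) holds for $\bar Q$ on all differences $\beta^{(i)}-\beta^{(j)}$, except with probability $k^2e^{-42k}\le e^{-k}$.

A good run then has median at most $2\tau\sqrt{3/2}$, and so does the selected run. Hence $\tilde\beta$ is within $Q$-distance $2\sqrt3\,\tau$ of more than half of the runs. One of those is good, and $2\sqrt3+1<5$. □

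*Proof of Theorem 3.5.* The exceptional probabilities in the claims sum to at most $7e^{-k/578}\le\delta/2$. Outside these events $\|\tilde\beta-\beta^*\|_Q\le15\tau=\sqrt\epsilon$, and (3) gives the required accuracy.

Step 1 uses $kb=O((K+k)/\epsilon)$ labels. The other steps use $O(km2^T)=O(k\Lambda/\epsilon)$ instances.

Step 1 takes time $O(k(b+K)W)$. Step 3 depends only on the Gram matrix $(a_i^{\mathrm T}Ma_j)$, which needs $k$ applications of $M$. Each round then minimizes the largest eigenvalue of a matrix of order at most $k$ that is linear in $w\in\Delta$. The ellipsoid method does this to accuracy $\tau^2$ in time polynomial in $k$ and $\ln(m/\tau)$, and we cut it off at that bound. Steps 4 and 5 consist of $\tilde O(1)$ solver applications and products with matrices $\Phi,\Phi^{\mathrm T}$ on at most $L$ points. Lemmas 3.3 and 3.4 now give the stated times. □

### 3.3 Conditions on the Distribution and Optimality

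The eigenvalue condition holds when few points have small probability. The first condition below comes from [3, Lemma 3.7]. The second is a standard use of hypercontractivity, and for fixed $d$ it allows a constant fraction of the cube to have probability zero.

**Theorem 3.6.** Let $\Gamma=\{x:2^nD(x)<\mu\}$. Suppose that $U(\Gamma)\le1/(2K)$, or that $\mathcal S\subseteq\mathcal S_d$ and $U(\Gamma)\le9^{-d}/4$. Then SFAA, run with parameter $\mu/2$, meets all the bounds of Theorem 3.5.

*Proof.* Let $g=\phi^{\mathrm T}v$ with $\|v\|=1$, so that $\mathrm E_U[g^2]=1$. In the first case, $g^2\le K$ gives $\mathrm E_U[g^2\mathbf 1_\Gamma]\le1/2$. In the second case, the same bound follows from the Cauchy–Schwarz inequality and Bonami's inequality $\mathrm E_U[g^4]\le9^d$ [23]. Hence $v^{\mathrm T}Qv\ge\mu\,\mathrm E_U[g^2(1-\mathbf 1_\Gamma)]\ge\mu/2$. □

For fixed $d$, the total number of examples cannot be reduced even when $\Gamma$ is empty.

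**Theorem 3.7.** Let $\mathcal S=\mathcal S_d$ with $d\ge1$ and $n\ge32d$, and put $a=(8e)^{-d}/1600$. Let $2^{-n/2}\le\mu\le1/100$, $\epsilon\le a/600$ and $\delta<1/4$. There are a target $f$ and two distributions, both at least $\mu U$ pointwise, such that any algorithm achieving (1) with probability $1-\delta$ under both needs

$$L\ge\frac{a^2}{600}\cdot\frac{K}{\mu\epsilon}\ln\frac1{4\delta}$$

examples.

We first make $g^*$ nearly as large at one point as (2) permits. The construction uses the doubling of weights familiar from threshold functions.

**Lemma 3.8.** Under these assumptions there are $f$, a distribution $D\ge2\mu U$ and a point $x_0$ with $g^*(x_0)^2\ge\max\{4,aK/\mu\}$.

*Proof.* Let $h\ge0$ be the largest integer with $4^h\le1/(100\mu)$. Then $2h\le n/2$ and $4^h>1/(400\mu)$. Let $N$ be the largest even square with $dN\le n/2$. Then $N\ge16$ and $N\ge n/(8d)$.

Choose disjoint groups of coordinates $R_0,\dots,R_{h-1}$ of size $2$ and $R_h,\dots,R_{h+d-1}$ of size $N$. Let $s_j(x)$ be the sum of the coordinates in $R_j$, divided by $2$ if $j<h$ and by $\sqrt N$ otherwise. Each $s_j$ attains the values $-1,0,1$ and has $\|s_j\|_U\le1$. Define

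$$g_0=\Big(\sum_{j=0}^h2^js_j\Big)\prod_{i=1}^{d-1}s_{h+i}\in\mathcal P,\qquad f=\mathrm{sign}(g_0),$$

with $\mathrm{sign}(0)=1$. Then $\|f-g_0\|_U^2\le1+\|g_0\|_U^2\le\frac73\,4^h$.

Define a distribution $D'$ as follows. Draw uniform signs $y_0,\dots,y_{d-1}$ and an index $J\in\{0,\dots,h\}$, all independent, with $\Pr[J=j]=2^{-j-1}$ for $j<h$ and $\Pr[J=h]=2^{-h}$. Then draw $x$ uniformly subject to

$$s_j=-y_0\ \ (j<J),\qquad s_J=y_0,\qquad s_j=0\ \ (J<j\le h),\qquad s_{h+i}=y_i\ \ (1\le i<d).$$

On the support of $D'$ we have $g_0=f=y_0\cdots y_{d-1}$.

The $d$ parts $R_0\cup\dots\cup R_h$, $R_{h+1},\dots,R_{h+d-1}$, each with its sign $y_i$, are independent under $D'$. So for $|S|\le d$, the expectation $\mathrm E_{D'}[f\chi_S]$ vanishes unless $S$ has exactly one element in each part. In that case it is a product of factors $\mathrm E[y_ix_l]$, whose values are:

- $\Pr[J=j]-\Pr[J>j]=0$, if $l\in R_j$ with $j<h$;
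- $2^{-h}N^{-1/2}$, if $l\in R_h$;
- $N^{-1/2}$, otherwise.

Let $\mathcal T$ be the family of $d$-element sets with one element in each of $R_h,\dots,R_{h+d-1}$. Every $g=\phi^{\mathrm T}\beta$ then satisfies

$$\mathrm E_{D'}[fg]=2^{-h}N^{-d/2}\sum_{S\in\mathcal T}\beta_S\le2^{-h}N^{-d/2}\max_x|g(x)|. \tag{6}$$

The inequality holds because the sum equals $\mathrm E[y_0\cdots y_{d-1}\,g(x')]$, where $x'$ is constantly $y_i$ on $R_{h+i}$ for $0\le i<d$ and is uniform elsewhere.

Let $D=2\mu U+(1-2\mu)D'$. By optimality of $g^*$,

$$(1-2\mu)\|f-g^*\|_{D'}^2\le\|f-g_0\|_D^2\le\tfrac{14}3\mu4^h\le\tfrac{14}{300}.$$

Hence $\|f-g^*\|_{D'}\le1/2$, and so $\mathrm E_{D'}[fg^*]\ge1/2$. By (6), some $x_0$ has $g^*(x_0)^2\ge4^hN^d/4$. This is at least $4$. It is also at least $aK/\mu$, because $K\le(en/d)^d$. □

*Proof of Theorem 3.7.* Take $f,D,x_0$ from Lemma 3.8, and let $Q,\beta^*,g^*$ refer to this $D$. Put $\kappa=\|\phi(x_0)\|_{Q^{-1}}^2$ and $\xi=f(x_0)-g^*(x_0)$. The Cauchy–Schwarz inequality and $Q\succeq2\mu I$ give

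$$g^*(x_0)^2\le\kappa\le K/(2\mu).$$

Since $|\xi|\ge|g^*(x_0)|/2$, we get $\xi^2/\kappa\ge a/2$.

For $0\le t\le1$, let $D_t$ output $x_0$ with probability $t/(1+t)$, and a draw from $D$ otherwise. Then $D_t\ge D/2\ge\mu U$. Substitution in the normal equations shows that the optimal coefficient vector under $D_t$ is

$$\beta(t)=\beta^*+\frac{t\xi}{1+t\kappa}\,Q^{-1}\phi(x_0).$$

Let $u=\sqrt{600\epsilon/a}\le1$, $t=1/\kappa$ and $t'=(1+u)/\kappa$. Then

$$\|\beta(t)-\beta(t')\|_Q^2=\frac{\xi^2}{\kappa}\cdot\frac{u^2}{4(2+u)^2}\ge\frac{au^2}{72}>8\epsilon.$$

An output satisfying (1) under $D_t$ lies within $Q$-distance $\sqrt{2\epsilon}$ of $\beta(t)$, and likewise for $t'$. These two balls are disjoint. So the algorithm distinguishes $D_t$ from $D_{t'}$ with both error probabilities at most $\delta$.

The two distributions differ only in the bias of one coin. Bounding the divergence of the coins by their $\chi^2$ divergence gives

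$$\mathrm{KL}(D_{t'}\|D_t)\le\frac{(t'-t)^2}{t}=\frac{u^2}{\kappa}\le\frac{600\mu\epsilon}{a^2K}.$$

Labels add no information, since $f$ is the same in both cases. Fact 2.5(a) yields $L\cdot\mathrm{KL}(D_{t'}\|D_t)\ge\ln\frac1{4\delta}$. □

Taking $d=1$ and $\mu=2^{-n/2}$ shows that, under arbitrary distributions, even $K=n+1$ characters require $\Omega(n2^{n/2})$ examples for constant $\epsilon$ and $\delta$.

The number of labels is optimal for every family $\mathcal S$. This rate is classical for noisy labels (see [6, 21]), and we verify it for deterministic Boolean targets.

**Theorem 3.9.** Let $\epsilon\le1/400$, $\delta\le1/16$ and $2^n\ge8(K+\ln\delta^{-1})/\epsilon$. Any algorithm that achieves (1) with probability $1-\delta$ for all $f$ under $D=U$ needs $\ell=\Omega((K+\ln\delta^{-1})/\epsilon)$ labeled examples.

*Proof.* Here $Q=I$, and unlabeled instances carry no information. Given $\eta:\{-1,+1\}^n\to[-1,1]$, draw the values $f(x)$ independently with means $\eta(x)$. Examples of this random target can be simulated from independent pairs $(x,y)$ with $\mathrm E[y\mid x]=\eta(x)$, by reusing the first label of any repeated point. It therefore suffices to bound the information in $\ell$ such pairs.

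Let $v$ be uniform in $\{-1,+1\}^K$, let $\gamma^2=16\epsilon/K$, and let $\eta$ be $g=\gamma\phi^{\mathrm T}v$ truncated to $[-1,1]$. We have $|g-\eta|\le g^2/4$ and $\mathrm E_v[g(x)^4]\le3(16\epsilon)^2$. Therefore

$$\mathrm E\|\beta^*-\gamma v\|^2\le48\epsilon^2+K2^{-n}\le\epsilon/4.$$

So with probability at least $1/2$, the output has $\|\tilde\beta-\gamma v\|^2\le4\epsilon$, and its signs differ from $v$ in at most $K/4$ places. A fixed sign vector achieves this with probability at most $e^{-K/8}$. Comparison with uniformly random labels bounds the mutual information by $\ell\,\mathrm E\eta^2\le16\epsilon\ell$. Fact 2.5(b) gives $16\epsilon\ell\ge K/16-\ln2$, so $\ell=\Omega(K/\epsilon)$ when $K\ge23$.

Next let $\eta=\pm3\sqrt\epsilon\,\chi_S$ for some $S\in\mathcal S$. By Hoeffding's inequality, $\beta_S^*$ is within $\sqrt\epsilon$ of its mean except with probability $2e^{-2^n\epsilon/2}\le\delta$. Thus the sign of $\tilde\beta_S$ identifies $\eta$ with error probability at most $2\delta$. The divergence per pair is at most $36\epsilon/(1-9\epsilon)\le37\epsilon$, so Fact 2.5(a) gives $37\epsilon\ell\ge\ln\frac1{8\delta}$. This supplies the second term and also covers $K<23$. □

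## 4 Conclusions

Under the eigenvalue condition, SFAA uses $O(K\mu^{-1}\epsilon^{-1}\ln\delta^{-1})$ examples and $O((K+\ln\delta^{-1})/\epsilon)$ labels. Both bounds are optimal for fixed degree, in the parameter ranges of Theorems 3.7 and 3.9. Up to logarithmic factors, its running time equals our bound for evaluating a single polynomial on the sample, which is subquadratic in $K$ for low degree characters.

Three questions remain open. The upper and lower bounds on the total number of examples differ by a factor $2^{O(d)}$ when $d$ grows. Our time bound is still quadratic in $K$ for unstructured families $\mathcal S$. Finally, even $\omega_2=3$ would only bring the exponent to $3/2$, and we do not know whether nearly linear time is possible.
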